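# A Tight Regret–Incentive Trade-off for Fair Single-AP Scheduling with Hidden Link Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wireless network with two time scales, a scheduler assigns airtime once per frame and each user adapts its transmissions in every slot. Wu, Zeng and Li obtained fair scheduling with regret $O(\sqrt{K\log K})$ over $K$ frames, assuming obedient users. We ask how far this guarantee can be strengthened so that obedience is also nearly best for each user. The *incentive* of a protocol is the most throughput that one user can gain by deviating, when it may know the channel statistics and may fail on purpose.

Consider one access point (AP) that cannot serve all users at once, strictly feasible fairness requirements, and $H$ slots. Suppose that $B\ge2$ transmission modes, such as beams, share a rate and look alike to the scheduler. For $R$ between order $\sqrt{BH}$ and a small multiple of $H$, we prove that regret at most $R$ forces incentive $\Omega(\sqrt B\,H^{3/2}/R)$, for every scheduler and learning rule. A smoothed scheduler matches this up to a constant factor if these modes form a constant fraction of all modes and a frame has at most $K$ slots. For a fixed network, the best simultaneous guarantee is then $\Theta(H^{3/4})$.

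With one AP and distinct, observable rates, the exponent is $1/2$ if the scheduler may prescribe the learning rule. It is again $3/4$ if there are at least two rates and the scheduler must accept every rule that meets a standard square-root regret bound. With two or more APs, no fair protocol makes both regret and incentive sublinear.

**Index Terms:** User Scheduling, Rate Adaptation, Fairness, Incentives, Regret Lower Bounds.

## I. Introduction

Scheduling and link adaptation are carried out by different parties. A network controller decides who is served, and changes this decision slowly because handovers are costly. Each transmitter chooses its own modulation, coding and beam on a much shorter time scale. The controller learns the quality of a link from the results of these choices, so a user's adaptation affects how much airtime it later receives.

Wu, Zeng and Li [1] modeled these two time scales as a bandit problem in which each user must be scheduled for a given fraction of time. Their OUTTA algorithm has regret $O(\sqrt{K\log K})$ over $K$ frames of fixed length, provided that each user selects rates by an Upper Confidence Bound (UCB) rule. A user may prefer another rule. For example, OUTTA treats an untried rate as perfectly reliable, so a user that never tries the top rate keeps the largest possible UCB weight forever.

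That loophole can be closed by checking which rates are used. In this paper, we ask whether some protocol can have square-root regret and leave users with little to gain from *any* deviation. With one AP, the answer depends on whether the scheduler can verify the fast decisions.

The obstacle is as follows. Let $H$ be the number of slots. Regret $R$ forces a user's throughput to rise by $\Omega(H)$ as its link quality crosses an interval of width $O(R/H)$. A user that is still learning the best of $B$ modes looks worse than an informed user by about $\sqrt{B/H}$. This suggests a loss of $\sqrt B\,H^{3/2}/R$ for the learner. However, the scheduler knows the learning rule and could try to correct for this handicap. Our main task is to rule out every such correction, which we do by constructing a deviation that exploits it.

All results assume that one AP cannot serve all users at once and that the fairness requirements are positive and strictly feasible. Our contributions are as follows.

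- With one AP and $B\ge2$ indistinguishable modes, regret $R$ forces incentive $\Omega(\sqrt B\,H^{3/2}/R)$, for $R$ between order $\sqrt{BH}$ and a small multiple of $H$ (Proposition 1). The deviation uses deliberate failures. A user that merely fixes one of these modes already gains $\Omega(BH^2/R^2)$ on some instance.
- With one AP and at least two distinct, observable rates, the bound $\Omega(H^{3/2}/R)$ holds over a similar range for schedulers that must work with every learning rule meeting a square-root regret bound (Proposition 2).
- With several APs and deliberate failures, every fair protocol has linear regret or linear incentive (Proposition 3).
- With one AP and frames of at most $K$ slots, a smoothed scheduler attains incentive $O(\sqrt M\,H^{3/2}/R)$, where $M$ is the number of modes. If the rates are distinct and the learning rule is prescribed, it makes both quantities $O(\sqrt{MH\log H})$ (Proposition 4).

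*Note on Notation:* Bold letters denote vectors and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|_1$ and $\|\cdot\|$ for the $\ell_1$ and Euclidean norms, and $(x)^+=\max\{x,0\}$. Logarithms are natural.

## II. Related Work

### A. Rate Adaptation and Fair Scheduling

Rate selection was treated as a bandit problem in [2], and joint beam and rate selection is studied in [3]. Virtual queues were combined with optimistic estimates to enforce fairness in [4], [5]. The work [1], which is our starting point, extends this approach to two time scales. Selecting among bandit learners is studied more generally in [6]. These works assume that the learners cooperate.

Tan and Guttag [7] showed that selfish rate selection leads to inefficient equilibria in 802.11. False channel reports to a scheduler are studied in [8], [9]. These papers do not address the cost of learning the channel.

### B. Learning with Incentives

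Deterministic truthful bandit auctions have regret exponent $2/3$ [10], [11]. Randomization and monotone allocation rules restore the exponent $1/2$ [12]. The private information there is a bid, and payments are available. Our protocol for distinct rates borrows the idea of monotone confidence bounds from [12].

Arms that control their own rewards are studied in [13], [14], and learners that compete for customers in [15]. Lin and Chen [16] show that a principal's average loss against an arbitrary no-regret agent can be of the order of the square root of the agent's average regret. Proposition 2 is similar in spirit. Proposition 1 differs in that the designer also chooses the learning rule. We know of no earlier lower bound for that problem.

Four further ideas come from earlier work. Our incentive is a form of policy regret [17]. The mixture argument is motivated by the impossibility of unbiased estimation of a nondifferentiable functional, such as a maximum of means [18]. Smoothing an allocation to limit the gain from manipulation follows [19]. Proposition 3 adapts the edge-hiding argument for assignment without money [20].

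## III. System Model

As in [1], there are $N$ users, $L$ APs, and $K$ frames of $T$ slots. Let $H\triangleq KT$. At the start of each frame, the scheduler assigns users to APs for the whole frame. A schedule is feasible if each user has at most one AP and each AP has at most $s$ users, where $1\le s<N$. User $n$ requires a fraction $\lambda_n>0$ of the frames. We assume that, for some $\delta>0$,

$$\lambda_n+\delta\le1\ \text{ for all }n,\qquad \sum_n(\lambda_n+\delta)\le Ls. \tag{1}$$

In each slot, a served user makes one attempt in one of $M$ *modes*, whose rates are $0<r_1\le\dots\le r_M=1$. We assume $H\ge4M$. An attempt by user $n$ at AP $l$ in mode $m$ succeeds with probability $\mu_{l,n,m}$, independently of everything else, and then delivers $r_m$ units of data. The array $\boldsymbol\mu$ is the *instance*.

The *value* of a link is $v_{l,n}\triangleq\max_m r_m\mu_{l,n,m}$, and the *gap* of mode $m$ is $v_{l,n}-r_m\mu_{l,n,m}$. We drop the index $l$ when $L=1$.

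We add two features to the model of [1]. First, modes may share a rate, as when one coding scheme is used with different transmit beams. Second, a user may *spoil* an attempt, deciding in advance that it will fail. The scheduler observes the rate and outcome of every attempt. Only the user knows which mode of that rate it used and whether a failure was deliberate.

A *protocol* consists of a scheduler and a recommended strategy for each user. The parties may randomize, use everything they have observed, and exchange messages from an arbitrary finite set. The protocol may depend on every parameter except $\boldsymbol\mu$. It is *fair* if, on every instance, each user $n$ is served in at least $\lambda_nK$ frames in expectation when all users comply.

Let $U_n(\boldsymbol\mu)$ be the expected total throughput of user $n$ when all users comply. Let $U_n(\pi;\boldsymbol\mu)$ be the same quantity when user $n$ alone switches to strategy $\pi$. Let $\mathrm{OPT}(\boldsymbol\mu)$ be the maximum of $H\sum_{l,n}v_{l,n}x_{l,n}$ over all $\mathbf x$ in the convex hull of the feasible schedules with $\sum_lx_{l,n}\ge\lambda_n$ for every $n$. The *regret* and *incentive* of a protocol are

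$$\mathrm{Reg}\triangleq\sup_{\boldsymbol\mu}\Big[\mathrm{OPT}(\boldsymbol\mu)-\sum_nU_n(\boldsymbol\mu)\Big],\qquad \mathrm{Inc}\triangleq\sup_{\boldsymbol\mu,n,\pi}\big[U_n(\pi;\boldsymbol\mu)-U_n(\boldsymbol\mu)\big].$$

Thus $\mathrm{Inc}\le G$ means that compliance is within $G$ of a best response, whatever the user knows or believes about the instance.

Finally, an *adapter* is a strategy that never spoils, sends no messages, and chooses modes using only its own past modes, outcomes and random bits. It is *admissible* if, for all success probabilities and all $h\le H$, the expected sum of gaps over its first $h$ attempts is at most $10\sqrt{Mh}$.

We use one published bandit result. For $M$ arms with rewards in $[0,1]$, the Tsallis-INF algorithm has expected sum of gaps at most $4\sqrt{Mh}+1\le5\sqrt{Mh}$ after any number $h\ge1$ of steps [21, Theorem 1]. In particular, it is admissible.

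## IV. Lower Bounds on Regret and Incentive

We begin with the main result. Let $\mathcal B$ be a set of modes that share a rate. A user *pins* mode $j\in\mathcal B$ if it follows its recommended strategy but transmits in mode $j$ whenever that strategy selects a mode in $\mathcal B$.

**Proposition 1 (Hidden Modes).** *Let $L=1$, and let $\mathcal B$ consist of $B\ge2$ modes of rate $r$. Suppose that a protocol has $\mathrm{Reg}\le R$, where $r\sqrt{BH}\le R\le\delta rH/48$. Then, for an absolute constant $c>0$,*

$$\mathrm{Inc}\ \ge\ c\,\delta^3r^2\,\frac{\sqrt B\,H^{3/2}}{R}. \tag{2}$$

*Moreover, on some instance a user gains at least $c\,\delta^4r^3BH^2/R^2$ by pinning a mode.*

*Proof:* Give a uniformly random mode success probability $u+\epsilon$, and give the others slightly less than $u$. We write the resulting law of compliant play as an exact mixture of two laws. One has weight $1-\eta$ and is compliant play with all probabilities equal to $u$. The other can be produced by a deviating user whose best probability is $u+4\epsilon/\sqrt\eta$.

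Here $\eta$ is a small constant and $\epsilon$ has order $\sqrt{B/H}$. Users whose average quality is only $u+4\sqrt\eta\,\epsilon$ can therefore imitate a learner of quality $u+\epsilon$. This limits how fast throughput can grow with quality, while small regret requires fast growth. The details are in Appendix A. ∎

**Remarks 1.** Fix the network and $T$. In the setting of Proposition 1, regret of the order $\sqrt{K\log K}$ obtained in [1] forces incentive $\Omega(K/\sqrt{\log K})$, and pinning alone gains $\Omega(K/\log K)$. The proposition does not require the protocol to be fair. It therefore also applies to the benchmark of [1], which tightens each $\lambda_n$ by a margin, provided that the tightened requirements satisfy (1) with some positive slack.

The next result applies even when all rates are distinct and every mode is observed, as in [1]. It concerns a scheduler that leaves the choice of learning rule to the users.

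**Proposition 2 (Unprescribed Adapters).** *Let $L=1$ and $M\ge2$. There is $c>0$, depending only on $\delta$, $r_1$ and $M$, such that the following holds for $\sqrt H\le R\le cH$. If one scheduler gives $\mathrm{Reg}\le R$ and $\mathrm{Inc}\le G$ with every choice of admissible adapters, then $G\ge cH^{3/2}/R$. This remains true if spoiling is impossible.*

*Proof:* We construct an admissible adapter that occasionally stops exploring early. When it does, the scheduler cannot tell whether the user deserves extra airtime. See Appendix B. ∎

With several APs, a user can also influence where it is served.

**Proposition 3 (Several APs).** *If $L\ge2$, then for any rates, every fair protocol satisfies $\mathrm{Inc}+3\,\mathrm{Reg}\ge\lambda_1H/4$.*

*Proof:* A user spoils all attempts at its weaker APs, so that an efficient scheduler moves it to its best AP. See Appendix C. ∎

**Remarks 2.** For obedient users, the ratio of achieved to optimal throughput tends to one [1, Discussion 1]. By Proposition 3, the worst-case ratio stays bounded away from one for fair protocols with $L\ge2$ and incentive $o(H)$.

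## V. Algorithm Design and Performance Analysis

In this section $L=1$. Let $\lambda_*\triangleq\min_n\lambda_n$ and

$$\mathcal P\triangleq\Big\{\mathbf x:\ \lambda_n\le x_n\le1\ \text{for all }n,\ \ \sum_nx_n\le s\Big\}.$$

Every point of $\mathcal P$ is the mean of a random feasible schedule. For $\tau\in(0,1]$, we smooth the maximum-weight rule by setting

$$\boldsymbol\chi(\mathbf z)\triangleq\arg\max_{\mathbf x\in\mathcal P}\Big\{\langle\mathbf z,\mathbf x\rangle-\frac\tau2\|\mathbf x\|^2\Big\}.$$

Fairness supplies the samples needed to score each user. In frame $k$, we use only its first $h_k\triangleq T\lceil\lambda_*k/2\rceil$ attempts.

> **Algorithm 1: Smoothed Fair Scheduling**
>
> At the start of frame $k=0,\dots,K-1$:
>
> 1. If $k\ge1$ and every user has made at least $h_k$ attempts, compute a score $z_n(k)$ from the first $h_k$ attempts of each user $n$, and set $\mathbf x(k)=\boldsymbol\chi(\mathbf z(k))$. Otherwise set $\mathbf x(k)=\boldsymbol\lambda$.
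> 2. Draw a feasible schedule that serves each user $n$ with probability $x_n(k)$.

We consider two versions.

*Version A (any rates).* Each user runs any admissible adapter. Its score is its average throughput per attempt.

*Version B (distinct rates).* Let $\bar\mu_m(i)$ be a user's success frequency in its first $i$ attempts in mode $m$. Define

$$w_m(0)=r_m,\qquad w_m(i)=\min\Big\{w_m(i-1),\ r_m\Big(\bar\mu_m(i)+\sqrt{2\log H/i}\Big)\Big\}.$$

The user is told never to spoil and always to choose the mode with the largest current index $w_m$, breaking ties in a fixed order. Since the rates are distinct, the scheduler can check the mode choices. The score $z_n(k)$ is zero if any of the first $h_k$ choices was wrong. Otherwise it is the index with which the mode of attempt $h_k$ was selected.

**Proposition 4 (Regret and Incentive).** *Algorithm 1 serves user $n$ with conditional probability at least $\lambda_n$ in every frame, whatever the users do. There is $C\ge1$, depending only on $N$ and $\lambda_*$, such that:*

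*(a) Version A has $\mathrm{Reg}\le C(T+\sqrt{MH}+\tau H)$ and $\mathrm{Inc}\le C(T+\sqrt{MH}/\tau)$.*

*(b) If the rates are distinct, Version B with $\tau=H^{-1/2}$ has $\max\{\mathrm{Reg},\mathrm{Inc}\}\le C(T+\sqrt{MH\log H})$.*

*Proof:* In Version A, no strategy can raise a score much above the link value, and $\boldsymbol\chi$ is $1/\tau$-Lipschitz. In Version B, a deviation can only lower the score. See Appendix D. ∎

**Corollary 1.** *Let $\Gamma$ be the infimum of $\max\{\mathrm{Reg},\mathrm{Inc}\}$ over fair protocols. For a fixed network and fixed rates, as $K\to\infty$ with $T\le K$:*

| Setting | $\Gamma$ |
|---|---|
| $L=1$, distinct rates | between $\Omega(\sqrt H)$ and $O(\sqrt{H\log H})$ |
| $L=1$, two modes share a rate | $\Theta(H^{3/4})$ |
| $L\ge2$ | $\Theta(H)$ |

*Proof:* Note that $T\le\sqrt H$. The first row follows from Proposition 4(b) and inequality (5) in Appendix A. For the second, apply Proposition 1 with $R=H^{3/4}$ and Proposition 4(a) with $\tau=H^{-1/4}$. The third follows from Proposition 3, since all throughputs are $O(H)$. ∎

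**Discussion 1.** The bounds determine the trade-off curve as well as its balanced point. In the setting of Proposition 1, let $T\le K$ and $3C\sqrt{MH}\le R\le\delta rH/48$. Version A with $\tau=R/(3CH)$ has regret at most $R$. Hence the infimum $G^*(R)$ of the incentive over fair protocols with regret at most $R$ satisfies

$$c\,\delta^3r^2\,\frac{\sqrt B\,H^{3/2}}R\ \le\ G^*(R)\ \le\ 6C^2\,\frac{\sqrt M\,H^{3/2}}R .$$

If $B$ beams are combined with a fixed list of rates, then $M=\Theta(B)$, and the bounds agree in $B$, $H$ and $R$ with no logarithmic loss. Since Version A accepts all admissible adapters, Proposition 2 is also tight in $H$ and $R$ when $T\le K$.

## VI. Conclusion

We studied how far the square-root regret guarantee of [1] extends to self-interested users. With one AP and $T\le K$, the best simultaneous exponent for regret and incentive is $1/2$ when modes can be observed and prescribed, and $3/4$ when some modes are indistinguishable. With several APs it is $1$.

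These results allow deliberate failures and measure incentives in the worst case over instances. They do not address equilibria under one fixed prior. We have not shown that the pinning bound is tight, and we have not optimized the dependence on $\delta$ or $N$.

## Appendix A: Proof of Proposition 1

Define $\bar y\triangleq\min\{1,\,Ls-\sum_{n\ge2}\lambda_n\}$. By (1), $\bar y\ge\lambda_1+\delta$. We first show that small regret forces a sharp threshold.

**Lemma 1.** *Let $L=1$, $0<r\le1$, $0<d\le1/4$, and $\mathrm{Reg}\le R$ with $R\ge0$. Let $\boldsymbol\mu^\pm$ be instances with $v_1=r(\frac12\pm d)$ and $v_n=r/2$ for $n\ge2$. Let $y^\pm$ be the expected fraction of frames given to user 1. Then*

$$y^+-y^-\ge\delta-\frac{2R}{rHd},\qquad U_1(\boldsymbol\mu^+)-U_1(\boldsymbol\mu^-)\ge\frac{\delta rH}2-\frac{3R}{2d}. \tag{3}$$

*Proof:* For any $y'\in[\lambda_1,\bar y]$, we have $\sum_{n\ge2}\lambda_n\le s-y'\le N-1$. So a fair allocation gives $y'$ to user 1 and a total of $s-y'$ to the others. Thus $\mathrm{OPT}(\boldsymbol\mu^\pm)\ge rH(s/2\pm dy')$. Under the protocol, the other users receive at most $rH(s-y^\pm)/2$ in total. Therefore

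$$rH\Big(\frac{y^\pm}2\pm dy'\Big)-R\ \le\ U_1(\boldsymbol\mu^\pm)\ \le\ rH\Big(\frac12\pm d\Big)y^\pm. \tag{4}$$

Take the plus sign and $y'=\bar y$. This gives $y^+\ge\bar y-R/(rHd)$, and then $U_1(\boldsymbol\mu^+)\ge rHy^+/2-R\ge rH\bar y/2-R/d$.

Take the minus sign and $y'=\lambda_1$. This gives $y^-\le\lambda_1+R/(rHd)$, and then $U_1(\boldsymbol\mu^-)\le rH\lambda_1/2+R/(2d)$. Subtracting proves (3). ∎

Lemma 1 also gives the usual regret bound needed in Corollary 1. Let only mode $M$ ever succeed, and take $r=1$ and $d=\delta/(6\sqrt H)$. Each attempt of user 1 contributes at most $16d^2$ to the Kullback–Leibler divergence between the two runs. Pinsker's inequality gives $y^+-y^-\le d\sqrt{8H}\le\delta/2$. Hence, when $L=1$,

$$\mathrm{Reg}\ge\delta^2\sqrt H/24. \tag{5}$$

We now define the instances for Proposition 1. All modes outside $\mathcal B$ always fail. For users $n\ge2$, all modes in $\mathcal B$ have success probability $1/2$. For user 1, they have success probabilities $\boldsymbol\theta\in[0,1]^{\mathcal B}$.

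Let $U(\boldsymbol\theta)$ be user 1's expected throughput under compliance. Let $V(\boldsymbol\theta)$ be the supremum over all its strategies when the others comply. Then

$$0\le U(\boldsymbol\theta)\le V(\boldsymbol\theta)\le rH,\qquad V(\boldsymbol\theta)\le U(\boldsymbol\theta)+\mathrm{Inc}. \tag{6}$$

Call an unspoiled attempt of user 1 in a mode of $\mathcal B$ a *trial*. A *virtual channel* assigns to each trial a success probability that may depend on its mode and on the modes and outcomes of earlier trials.

**Lemma 2.** *If a virtual channel uses only probabilities at most $\max_m\theta_m$, then every strategy of user 1 earns at most $V(\boldsymbol\theta)$ on that channel. Consequently, $V(\boldsymbol\theta)$ depends only on $u=\max_m\theta_m$ and is nondecreasing in $u$.*

*Proof:* The case $u=0$ is trivial. Otherwise, on instance $\boldsymbol\theta$, user 1 runs the given strategy internally. When the strategy requests a trial with virtual probability $p$, the user transmits in its best mode of $\mathcal B$ and spoils with probability $1-p/u$. It returns the outcome to the internal strategy.

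This attempt has rate $r$ and success probability $p$. So the throughput and the observations of all other parties have the same law as on the virtual channel. The second claim follows because every instance with maximum at most $u$ is such a channel. ∎

From now on, write $V(u)$ for this common value. Set

$$\alpha\triangleq\tfrac12\sqrt{B/H}\le\tfrac14 .$$

The following key lemma is proved in Appendix E.

**Lemma 3.** *Let $u\in[\frac14,\frac34]$, $\eta\in(0,1)$ and $\epsilon=\alpha\sqrt\eta/4$. For $j\in\mathcal B$, let $\boldsymbol\theta^j$ have coordinate $j$ equal to $u+\epsilon$ and all other coordinates equal to $u-\epsilon/(B-1)$. Then*

$$\frac1B\sum_{j\in\mathcal B}U(\boldsymbol\theta^j)\le(1-\eta)\,U(u\mathbf 1)+\eta\,V(u+\alpha). \tag{7}$$

Put $d\triangleq12R/(\delta rH)\le1/4$. Lemma 1 gives

$$U\big((\tfrac12+d)\mathbf 1\big)-U\big((\tfrac12-d)\mathbf 1\big)\ge3\delta rH/8. \tag{8}$$

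*General deviations.* Let $J=\lceil128/\delta\rceil$ and $\eta=16/J^2$, so that $\epsilon=\alpha/J$. Let $I=\lceil2d/\epsilon\rceil$ and $u_i=\frac12-d+i\epsilon$. For $0\le i<I$, we have $u_i\in[\frac14,\frac34]$ and $u_{i+J}=u_i+\alpha\le1$.

Apply Lemma 3 at $u_i$. By (6), every term $U(\boldsymbol\theta^j)$ is at least $V(u_{i+1})-\mathrm{Inc}$. Hence

$$V(u_{i+1})-V(u_i)\le\mathrm{Inc}+\eta\big[V(u_{i+J})-V(u_i)\big].$$

Sum this over $0\le i<I$. The left side becomes $V(u_I)-V(u_0)$, which is at least $3\delta rH/8-\mathrm{Inc}$ by (6), (8) and monotonicity. The brackets on the right sum to

$$\sum_{j=0}^{J-1}\big[V(u_{I+j})-V(u_j)\big]\le JrH.$$

Since $\eta J\le\delta/8$, we obtain $(I+1)\,\mathrm{Inc}\ge\delta rH/4$. Finally, $J\le129/\delta$ and $R\ge r\sqrt{BH}$ give

$$I+1\le2+\frac{48JR}{\delta r\sqrt{BH}}\le\frac{6194\,R}{\delta^2r\sqrt{BH}}.$$

This proves (2).

*Pinning.* Now choose

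$$I=\Big\lceil\frac{2048Hd^2}{\delta B}\Big\rceil,\qquad\epsilon=\frac{2d}I,\qquad\eta=\frac{64H\epsilon^2}B,\qquad u_i=\tfrac12-d+i\epsilon.$$

Then $\epsilon=\alpha\sqrt\eta/4$ and $I\eta\le\delta/8$. Let $G'$ be the largest gain from pinning on the instances $\boldsymbol\theta^j$ built at $u_0,\dots,u_{I-1}$.

On the instance $\boldsymbol\theta^j$ built at $u_i$, pinning mode $j$ earns exactly $U(u_{i+1}\mathbf 1)$. So (6) and (7) give

$$U(u_{i+1}\mathbf 1)-U(u_i\mathbf 1)\le G'+\eta rH.$$

Summing and using (8) yields $IG'\ge\delta rH/4$. Since $I\le3\cdot10^5R^2/(\delta^3r^2BH)$, the second claim follows. ∎

## Appendix B: Proof of Proposition 2

Set

$$r=r_1,\quad d=\frac{12R}{\delta rH},\quad\gamma=\frac{\delta r}{16},\quad h_\circ=\Big\lfloor\frac{\gamma^2}{16d^2}\Big\rfloor,\quad\kappa=\frac{10}\gamma\sqrt{\frac M{h_\circ}}.$$

If $c$ is small enough, then $R\le cH$ ensures $d\le1/4$, $h_\circ\ge1$ and $\kappa\le1$.

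Define $\boldsymbol\mu^\pm$ as follows. Users $n\ge2$ have success probability $1/2$ in mode 1. User 1 has probability $\frac12-d$ in mode 1 and $(r/r_2)(\frac12\pm d)$ in mode 2. All other probabilities are zero.

Let $\pi$ denote Tsallis-INF, and let users $n\ge2$ run $\pi$ throughout. Lemma 1 gives

$$U_1(\pi;\boldsymbol\mu^+)-U_1(\pi;\boldsymbol\mu^-)\ge3\delta rH/8. \tag{9}$$

Define another adapter $\pi'$. For its first $h_\circ$ attempts, it runs $\pi$ on modified rewards: the throughput, plus $\kappa$ if mode 1 was used, all divided by two. It then picks one of these attempts uniformly at random and uses its mode forever.

Call the gaps of the means $r_m\mu_m+\kappa\mathbb 1\{m=1\}$ the *modified gaps*. On any channel, their expected sum over $h\le h_\circ$ attempts is at most $10\sqrt{Mh}$. So the final mode has expected modified gap at most $10\sqrt{M/h_\circ}=\gamma\kappa$. A true gap exceeds the modified gap by at most $\kappa$. Thus, for every $h$, the expected sum of true gaps of $\pi'$ is at most $10\sqrt{Mh}+2\kappa h$.

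Let $\pi''$ run $\pi'$ with probability $p=\min\{1/4,\ \sqrt{M/H}/\kappa\}$ and run $\pi$ otherwise. For $h\le H$, its expected sum of gaps is at most $(5+2.5+2)\sqrt{Mh}$. Hence $\pi''$ is admissible.

Next we compare $\pi'$ on the two instances. Under $\boldsymbol\mu^-$, every mode except mode 1 has modified gap at least $\kappa$. By Markov's inequality, the final mode is mode 1 with probability at least $1-\gamma$.

The Bernoulli divergence bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ shows that each attempt contributes at most $32d^2$. By Pinsker's inequality, the first $h_\circ$ attempts and the final mode can be coupled to agree on the two instances, except with probability $4d\sqrt{h_\circ}\le\gamma$.

Mode 1 and the other users are identical on the two instances. So the entire network runs can be coupled to agree with probability at least $1-2\gamma$. Therefore

$$U_1(\pi';\boldsymbol\mu^+)\le U_1(\pi';\boldsymbol\mu^-)+2\gamma H\le U_1(\pi;\boldsymbol\mu^-)+G+\delta rH/8,$$

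where the last step uses the incentive bound when all users run $\pi$.

By (9), a user that switches from $\pi''$ to $\pi$ on $\boldsymbol\mu^+$ gains at least $p(\delta rH/4-G)$. This gain is at most $G$, so $G\ge p\,\delta rH/8$.

Finally, $p=\min\{1/4,\ \gamma\sqrt{h_\circ/H}/10\}$ and $h_\circ\ge\gamma^2/(32d^2)$. Since $R\ge\sqrt H$, the probability $p$ is at least a constant times $\sqrt H/R$. None of these strategies spoils. ∎

## Appendix C: Proof of Proposition 3

Give all modes of a link the same success probability. This probability is the link's value, because $r_M=1$.

In instance $\boldsymbol\mu$, user 1 has value $1$ at AP 1 and $3/4$ at every other AP. All other users have value $1/2$ at AP 1 and $0$ elsewhere. Instance $\boldsymbol\mu'$ differs only in that user 1 has value $0$ at the APs other than AP 1.

The vector $(\bar y,\lambda_2,\dots,\lambda_N)$ is the mean of a random set of at most $Ls$ users. Since $s<N$, we can fill AP 1 with users other than user 1, taking members of the set first, and place the remaining members at the other APs. Alternatively, we can place user 1 at AP 1 whenever it belongs to the set, and fill the other places in the same way. These two fair allocations show that

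$$\mathrm{OPT}(\boldsymbol\mu)\ge H\Big(\frac{3\bar y}4+\frac s2\Big),\qquad\mathrm{OPT}(\boldsymbol\mu')\ge\frac{H(s+\bar y)}2.$$

Let $x$ be the expected fraction of frames in which the protocol serves user 1 at AP 1, on the instance under consideration. The other users receive at most $H(s-x)/2$ in total.

On $\boldsymbol\mu$, fairness limits user 1 to a fraction $\bar y$ of the frames, so $U_1(\boldsymbol\mu)\le H(3\bar y+x)/4$. Thus $\mathrm{Reg}\ge Hx/4$, and

$$U_1(\boldsymbol\mu)\le3H\bar y/4+\mathrm{Reg}.$$

On $\boldsymbol\mu'$, we have $U_1(\boldsymbol\mu')\le Hx$, so the total throughput is at most $(Hs+U_1(\boldsymbol\mu'))/2$. Thus

$$U_1(\boldsymbol\mu')\ge H\bar y-2\,\mathrm{Reg}.$$

On $\boldsymbol\mu$, user 1 can earn $U_1(\boldsymbol\mu')$ by following its recommended strategy while spoiling every attempt outside AP 1. Hence $\mathrm{Inc}\ge H\bar y/4-3\,\mathrm{Reg}$. The result follows from $\bar y\ge\lambda_1$. ∎

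## Appendix D: Proof of Proposition 4

Fairness holds because $\mathbf x(k)\in\mathcal P$. Implied constants below depend only on $N$ and $\lambda_*$.

The point $\boldsymbol\chi(\mathbf z)$ is the Euclidean projection of $\mathbf z/\tau$ onto $\mathcal P$. Projections onto convex sets are nonexpansive and monotone. Hence $\boldsymbol\chi$ is $1/\tau$-Lipschitz, and $\chi_n$ is nondecreasing in $z_n$. The definition of $\boldsymbol\chi$ also gives, for all $\mathbf x\in\mathcal P$,

$$\langle\mathbf v,\mathbf x-\boldsymbol\chi(\mathbf z)\rangle\le\tau s/2+\|\mathbf z-\mathbf v\|_1. \tag{10}$$

Call a frame *regular* if Algorithm 1 uses scores in it. Whatever the users do, the number of the first $k$ frames given to a user stochastically dominates a binomial variable with parameters $k$ and $\lambda_*$. By Chernoff's bound, the expected number of irregular frames is at most

$$1+N\sum_{k\ge1}e^{-\lambda_*k/8}\le1+8N/\lambda_*.$$

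These frames contribute $O(T)$ to each bound. We also have $h_k\le H$ and

$$T\sum_{k=1}^{K-1}h_k^{-1/2}\le\sqrt{8H/\lambda_*}. \tag{11}$$

For each user and mode, draw in advance a table of independent outcomes. The $i$th attempt in that mode uses the $i$th entry, which is replaced by a failure if the attempt is spoiled.

A compliant user's sequence of attempts depends only on its own tables and random bits. So its scores $z_n(k)$ are defined even in irregular frames, and they do not depend on the other users. Its sum of gaps in the network is at most the sum over the first $H$ attempts of this sequence. Let $D$ bound the expectation of the latter sum. Then

$$U_n(\boldsymbol\mu)\ge v_nT\sum_k\mathbb E[x_n(k)]-D,\qquad U_n(\pi;\boldsymbol\mu)\le v_nT\sum_k\mathbb E[x'_n(k)], \tag{12}$$

where primes refer to the run in which user $n$ deviates to $\pi$. By (10) and (12), the regret on instance $\boldsymbol\mu$ is at most

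$$O(T)+ND+\frac{\tau sH}2+T\sum_{k=1}^{K-1}\mathbb E\|\mathbf z(k)-\mathbf v\|_1. \tag{13}$$

*Part (a).* Here $D=10\sqrt{MH}$. Under any strategy, a user's throughput over its first $h_k$ attempts differs from the sum of the conditional means by a martingale with second moment at most $h_k$. So a compliant user has

$$\mathbb E|z_n(k)-v_n|\le11\sqrt{M/h_k}.$$

With (11) and (13), this proves the regret bound.

For a deviating user, each conditional mean is at most $v_n$. Hence

$$\mathbb E\big[(z'_n(k)-v_n)^+\,\mathbb 1\{\text{frame }k\text{ is regular}\}\big]\le h_k^{-1/2}.$$

In regular frames of the respective runs, monotonicity and the Lipschitz property give

$$x'_n(k)\le\chi_n(\mathbf v)+\frac1\tau\Big[(z'_n(k)-v_n)^++\sum_{j\ne n}|z_j(k)-v_j|\Big],$$

$$x_n(k)\ge\chi_n(\mathbf v)-\frac1\tau\|\mathbf z(k)-\mathbf v\|_1.$$

Substituting into (12) and using (11) gives $\mathrm{Inc}=O(T+\sqrt{MH}/\tau)$.

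*Part (b).* Fix a compliant user with value $v$. By Hoeffding's inequality, except with probability $2M/H^3\le H^{-2}$, all $m$ and $1\le i\le H$ satisfy

$$r_m\mu_m\le w_m(i)\le r_m\mu_m+2\sqrt{2\log H/i}.$$

On this event, every selected index is at least $v$. So a mode selected after $i\ge1$ earlier uses has gap at most $2\sqrt{2\log H/i}$. The sum of gaps is at most $M+4\sqrt{2MH\log H}$, and we may take $D=O(\sqrt{MH\log H})$.

The selected indices are nonincreasing in time. If $h_k\ge2M$, then one of the first $h_k$ attempts selects a mode with at least $h_k/(2M)$ earlier uses. Thus, on the same event,

$$0\le z_n(k)-v\le4\sqrt{M\log H/h_k}.$$

The upper bound is trivial if $h_k<2M$. Now (11) and (13) prove the regret bound.

For the incentive, note that the recommended rule merges $M$ nonincreasing sequences in decreasing order. Hence the index selected at attempt $h$ is the $h$th largest entry of the array $(w_m(i))_{m\le M,\,0\le i<H}$, counted with multiplicity. This is a nondecreasing function of every table entry.

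Spoiling can only lower table entries, and a wrong mode choice sets the score to zero. Therefore $z'_n(k)\le z_n(k)$, and $x'_n(k)\le\chi_n(\mathbf z(k))$, in every regular frame of the deviating run. In regular frames of the compliant run, $x_n(k)=\chi_n(\mathbf z(k))$. By (12), $\mathrm{Inc}\le O(T)+D$. ∎

## Appendix E: Proof of Lemma 3

Let $\mathbb P_0$ be the law of the complete history, including private actions, under compliance on instance $u\mathbf 1$. Let $m_i$ be the mode of trial $i$. Set $\xi_i=1/u$ if that trial succeeds and $\xi_i=-1/(1-u)$ if it fails. Then $|\xi_i|\le4$. Changing the success probability of trial $i$ from $u$ to $u+b$ multiplies the probability of a history by $1+b\xi_i$.

Let $a_j(m)=1$ if $m=j$, and $a_j(m)=-1/(B-1)$ otherwise. For each $m\in\mathcal B$,

$$\sum_ja_j(m)=0,\qquad\sum_j|a_j(m)|=2,\qquad\sum_ja_j(m)^2\le2.$$

Define

$$\Lambda_j(i)\triangleq\prod_{i'\le i}\big(1+\epsilon a_j(m_{i'})\xi_{i'}\big),\qquad\Psi(i)\triangleq\frac1B\sum_j\Lambda_j(i)-(1-\eta).$$

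Write $\Lambda_j$ and $\Psi$ for their values after the last trial. Then $\Lambda_j$ is the likelihood ratio of compliant play on $\boldsymbol\theta^j$ with respect to $\mathbb P_0$. We show that $\Psi/\eta$ is the likelihood ratio of compliant play on a virtual channel whose probabilities are at most $u+\alpha$.

*Step 1: $\Psi(i)$ is positive on every history.* We use

$$\log(1+t)\ge t-t^2\qquad(|t|\le1/2). \tag{14}$$

Since $\epsilon\le1/16$, this applies to every factor of $\Lambda_j(i)$. The linear terms cancel when we sum over $j$, and there are at most $H$ trials. Hence

$$\sum_j\log\Lambda_j(i)\ge-32H\epsilon^2=-B\eta/2.$$

Let $\phi(x)\triangleq x-1-\log x\ge0$. It follows that

$$B\Psi(i)=\sum_j\phi(\Lambda_j(i))+\sum_j\log\Lambda_j(i)+B\eta\ \ge\ \sum_j\phi(\Lambda_j(i))+\frac{B\eta}2\ >\ 0. \tag{15}$$

*Step 2: $\Psi(i)$ controls each likelihood ratio.* For $x>0$ and $|t|\le1/2$, the inequality $\log((1-t)x)\le(1-t)x-1$ and (14) give

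$$t(x-1)\le\phi(x)-t-\log(1-t)\le\phi(x)+t^2.$$

Take $t=\pm\sqrt\eta/2$ and use (15). For every $j$,

$$\frac{\sqrt\eta}2\,|\Lambda_j(i)-1|\le\phi(\Lambda_j(i))+\frac\eta4\le B\Psi(i). \tag{16}$$

*Step 3: the virtual channel.* Since $\sum_ja_j(m_i)=0$, we have $\Psi(i)=\Psi(i-1)(1+b_i\xi_i)$, where

$$b_i\triangleq\frac{\epsilon\sum_ja_j(m_i)\big(\Lambda_j(i-1)-1\big)}{B\,\Psi(i-1)}.$$

By (16), $|b_i|\le4\epsilon/\sqrt\eta=\alpha$. Moreover, $b_i$ depends only on $m_i$ and the earlier trials. So the probabilities $u+b_i\in[0,u+\alpha]$ define a virtual channel. Because $\Psi(0)=\eta$, compliant play on this channel has likelihood ratio $\prod_i(1+b_i\xi_i)=\Psi/\eta$.

Let $F$ be user 1's total throughput. Lemma 2 gives $\mathbb E_0[F\Psi/\eta]\le V(u+\alpha)$. Therefore

$$\frac1B\sum_jU(\boldsymbol\theta^j)=\mathbb E_0\big[F\,(1-\eta+\Psi)\big]\le(1-\eta)\,U(u\mathbf 1)+\eta\,V(u+\alpha).$$

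This is (7). ∎
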